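# MANIFOLD FITTING BY THREE MOMENTS: THE OPTIMAL RATE FOR MATÉRN RANDOM MANIFOLDS IN HIGH DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consistency results for ridge estimators of a manifold require the noise to vanish. At a fixed level of Gaussian noise, the worst-case error of any estimator decays only logarithmically. We determine the optimal error for a model of random manifolds in high dimension. The manifold is the image of a closed $d$-dimensional manifold under a fixed smooth map plus $D$ independent Matérn fields of smoothness $\alpha>1$, scaled so that its diameter stays bounded. The latent density is bounded above and below, and each of the $n$ observations carries Gaussian noise of known variance $\sigma^2$ in each of its $D$ coordinates. For fixed $\sigma$ and $CD\le n\le D^3$, with $C$ a large constant, we prove that the optimal error has exact order $(D/n)^{\alpha/(4\alpha+2d)}$, with no logarithmic factor. This is the square root of the regression rate available when the latent positions are observed. A polynomial-time estimator based on three moments attains the rate in Hausdorff distance. Conversely, no estimator can place even one point closer to the manifold than a constant multiple of this rate, except with probability exponentially small in $D$.

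*MSC 2020 subject classifications:* Primary 62R30, 62G05; secondary 62H25, 60G60.

*Keywords and phrases:* Manifold fitting, large noise, Gaussian process latent variable model, method of moments, average margin.

## 1. Introduction.

Manifold fitting is meant for data with very many coordinates and few degrees of freedom, such as images of a rotating object. The usual model is

$$Y_i=X_i+\sigma Z_i,\qquad i=1:n, \tag{1}$$

where the $X_i$ are drawn independently from a distribution on a $d$-dimensional manifold $\mathcal M\subset\mathbb R^D$ and the $Z_i$ are independent standard Gaussian vectors. The task is to compute a finite set $\hat{\mathcal G}$ of new points close to $\mathcal M$.

Yao and Zhai describe a family of fitting algorithms through two ingredients: a weighted mean of nearby observations, and a constraining eigenspace of a covariance matrix. They ask how the margin between $\hat{\mathcal G}$ and $\mathcal M$ can be reduced, and they remark that their improvement grows with $D$. We ask how small this margin can be made when $D$ is large and $\sigma$ is not small.

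In that regime the noise vector has length about $\sigma\sqrt D$, while $\mathcal M$ has bounded diameter. Distances between observations mostly reflect noise. Moreover, Genovese et al. (2012) proved that for fixed $\sigma$ the worst-case error over smooth manifolds is logarithmic in $n$. We show that for random manifolds in high dimension the optimal error is a power of $D/n$, and we find it up to constants.

### 1.1. *Random Manifolds.*

Let $\mathcal T$ be a closed, connected, smooth Riemannian manifold of dimension $d$. Let $\pi$ be a probability measure on $\mathcal T$ whose density $p$ is bounded away from zero and infinity. No smoothness of $p$ is assumed.

Put $\Lambda=(1-\Delta)^{1/2}$, with eigenvalues $\omega_i$ and orthonormal eigenfunctions $\varphi_i$. Fix $\alpha>1$ and put $s=\alpha+d/2$. The Matérn field of smoothness $\alpha$ is

$$g=\sum_i\omega_i^{-s}\xi_i\varphi_i,$$

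where the $\xi_i$ are independent standard normal variables. Its paths are $C^\beta$ for every $\beta<\alpha$.

Fix $\rho>0$ and a smooth map $\Phi_0:\mathcal T\to\mathbb R^{D_0}\subset\mathbb R^D$, which may be zero. With independent copies $g_1,\dots,g_D$ of $g$, set

$$\Phi=\Phi_0+\rho D^{-1/2}(g_1,\dots,g_D),\qquad \mathcal M=\Phi(\mathcal T),\qquad X_i=\Phi(t_i), \tag{2}$$

where the unobserved $t_i$ are independent with law $\pi$. For $\Phi_0=0$ this is a Gaussian process latent variable model (Lawrence, 2005). If $\Phi_0$ is an embedding and $\rho$ is small, it is a slight random deformation of an arbitrary smooth closed manifold.

### 1.2. *SCME in a Nutshell.*

A vector $a\in\mathbb R^D$ defines a weight $f=a^T\Phi$ on $\mathcal T$. If $\Sigma=\mathrm E(XX^T\mid\Phi)$, then $\Sigma a=\int f\Phi\,d\pi$ is a weighted mean of points of $\mathcal M$. If $f\pi$ were the point mass at $t$, we would have

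$$\Sigma a=\Phi(t),\qquad \mathrm E\{(v^TX)XX^T\mid\Phi\}\,a=\{v^T\Phi(t)\}\,\Sigma a\quad\text{for every }v. \tag{3}$$

Our *subspace-constrained moment estimator* (SCME) searches a principal subspace of the data for approximate solutions of the second equation, using a fixed number of directions $v$. It returns the corresponding weighted means. The two ingredients above are thus retained in a different form. The weights are linear rather than radial, and the dimension of the constraining subspace grows with $n/D$.

### 1.3. *Main Contributions.*

Define

$$\varepsilon=\Big(\frac{\sigma^4D}{n}\Big)^{\frac{\alpha}{4\alpha+2d}}.$$

**THEOREM 1.1.** *Fix $\mathcal T,p,\alpha,\rho,\Phi_0$ as above, and fix $\sigma_0>0$. There are positive constants $c,C,\varepsilon_0$ such that the following holds in the model (1)–(2) whenever $\sigma\ge\sigma_0$ is known and $\varepsilon\le\varepsilon_0$. Probabilities refer to both the manifold and the sample.*

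*(a) If $D\ge\max(1,\sigma^2)\,\varepsilon^{-(d+2)/\alpha}$, then the output of SCME, with suitable tuning constants, satisfies*

$$\mathbb P\{\mathrm{Haus}(\hat{\mathcal G},\mathcal M)\le C\varepsilon\}\ge1-C\varepsilon^{d/\alpha}.$$

*(b) If $D\ge C\log(1/\varepsilon)$, then every point $\hat x$ computed from the sample, possibly with randomization, satisfies*

$$\mathbb P\{\mathrm{dist}(\hat x,\mathcal M)\le c\,\varepsilon\}\le e^{-D/2}.$$

Three features of the theorem are worth noting.

1. The bounds match up to constants over a wide polynomial range. For fixed $\sigma$, the condition in (a) allows $n$ up to a constant times $D^{3+4(\alpha-1)/(d+2)}$. This exceeds $D^3$ for large $D$.
2. If the $t_i$ were observed, each coordinate would pose a regression problem, with the classical rate $(\sigma^2D/n)^{\alpha/(2\alpha+d)}$ (Stone, 1982). For fixed $\sigma$, hiding them exactly halves the exponent in this range.
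3. The upper bound uses only three moments, however large $\alpha$ is, and SCME runs in time polynomial in $n$. It needs $d,\alpha,\sigma$ and three sufficiently large constants, and no other information about $\mathcal T$, $p$ or $\Phi_0$.

### 1.4. *Notations.*

Table 1 collects the main symbols. The constants $c,C$ may depend on the quantities fixed in Theorem 1.1 and on the constants $R,q,A,\tau$ introduced below. They never depend on $n,D,\sigma$ or $r$. The resolution $r$ is always smaller than a sufficiently small constant of this kind.

TABLE 1. *Symbols*

| Symbol | Meaning |
|---|---|
| $\lvert\cdot\rvert$ | Euclidean norm of a vector or tensor |
| $\langle\cdot,\cdot\rangle$, $\lVert\cdot\rVert$ | Inner product and norm of $L^2(\pi)$; the latter also denotes operator norms |
| $\lVert f\rVert_{H^\gamma}$ | Norm of $\Lambda^\gamma f$ in $L^2$ of the Riemannian volume |
| $r$, $\lambda$ | Resolution, and $\lambda=r^{2s}=r^{2\alpha+d}$ |
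| $P$ | Spectral projection of $\Lambda$ onto $[1,1/r]$ |
| $F$ | The map $a\mapsto a^T\Phi$ from $\mathbb R^D$ to $L^2(\pi)$ |
| $\Sigma$, $K_\Phi$ | $F^*F$ and $FF^*$ |
| $[S,\phi]$ | Commutator of an operator $S$ with multiplication by $\phi$ |
| $\Pi_V$, $\Pi_V^\perp$ | Orthogonal projections onto $V$ and its complement |

### 1.5. *Related Work.*

Density ridges were developed as substitutes for a manifold by Ozertem and Erdogmus (2011) and Genovese et al. (2014). Yao and Zhai localize and transform the density estimate, and Fefferman et al. (2018) combine local tangent estimates. Recently, Li and Yao (2026) obtained error $O(\sigma^2)$. Qiao and Yao (2026) showed that a selected log-density ridge is minimax when $\sigma\asymp(\log n/n)^{1/(d+2)}$. These recovery guarantees concern small noise.

At a fixed noise level, Genovese et al. (2012) and Capitao-Miniconi, Gassiat and Lehéricy (2023) obtain logarithmic rates. Fefferman et al. (2023) allow arbitrarily large $\sigma$ for manifolds satisfying an exposedness condition. Their sample size is exponential in the inverse square of the accuracy.

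The closest work is Lo and Khoo (2024). For piecewise linear curves with at most $D$ segments, they prove a sample lower bound of order $\sigma^6$ and show that recovery from third moments is generically locally well posed. Our problem is nonparametric, allows every $d$, and has a global guarantee.

For finite Gaussian mixtures with linearly independent means, (3) holds exactly and underlies the method of Hsu and Kakade (2013), whose noise corrections we use. Anderson et al. (2014) showed that high dimension helps in learning larger finite mixtures. Hu and Schennach (2008) use operator diagonalization to identify continuous latent variables. Choosing weights by a quadratic localization criterion goes back to Backus and Gilbert (1968). Koltchinskii and Lounici (2016) showed that bilinear forms of sample spectral projections concentrate around a biased mean, and Lemma 3.2 builds on that idea. The geometry of Gaussian random manifolds is studied by Lahiri, Gao and Ganguli (2016).

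## 2. Manifold Estimation.

We first specify the losses. We then isolate the properties of $\Phi$ that the upper bound uses.

### 2.1. *Error Measurement.*

The average margin of a nonempty finite set is

$$\mathrm{Marg}(\hat{\mathcal G},\mathcal M)=\frac1{\#\hat{\mathcal G}}\sum_{x\in\hat{\mathcal G}}\mathrm{dist}(x,\mathcal M).$$

We write Haus for the usual two-sided Hausdorff distance. It dominates Marg and also requires $\hat{\mathcal G}$ to cover $\mathcal M$.

REMARK. Apply Theorem 1.1(b) to a uniformly chosen point of $\hat{\mathcal G}$. Markov's inequality gives $\mathbb P\{\mathrm{Marg}\le c\varepsilon/2\}\le2e^{-D/2}$. Hence, in the range of Theorem 1.1(a), $\varepsilon$ is the optimal order for both losses.

### 2.2. *The Limiting Kernel.*

The expectation of $K_\Phi$ is the positive compact operator

$$Kf=\rho^2\Lambda^{-2s}(pf)+\sum_{i\le D_0}\langle\Phi_{0,i},f\rangle\Phi_{0,i}$$

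on $L^2(\pi)$. It maps $L^2$ boundedly into $H^{2s}$. Its reproducing kernel space $\mathcal H$, normed by $\|K^{-1/2}f\|$, is $H^s$ with an equivalent norm. Since $\Phi_0$ is smooth, the Woodbury formula gives

$$(f,h)_{\mathcal H}=\rho^{-2}(f,h)_{H^s}+O(\|f\|\|h\|). \tag{4}$$

Put $K_\lambda=K+\lambda$ and $\|f\|_*=\|K_\lambda^{-1/2}f\|$. Then

$$\|f\|_*^2=\min_{f=f_1+f_2}\big\{\|f_1\|_{\mathcal H}^2+r^{-2s}\|f_2\|^2\big\}. \tag{5}$$

Applying $P$ and $1-P$ to $f_1$ and $f_2$ shows that

$$\|Pf\|_{H^s}+r\|Pf\|_{H^{s+1}}+r^{-s}\|f-Pf\|\le C\|f\|_*. \tag{6}$$

Since $s>d/2+1$, the space $H^s$ is an algebra and embeds in $C^1$. By (5), $\|\phi f\|_*\le C\|\phi\|_{H^s}\|f\|_*$.

### 2.3. *Regular Maps.*

**DEFINITION 2.1.** A continuous map $\Phi:\mathcal T\to\mathbb R^D$ is *$(R,r)$-regular* if

$$\|K_\lambda^{-1/2}(K_\Phi-K)K_\lambda^{-1/2}\|\le Rr,\qquad \sup|\Phi|\le R,\qquad\sup|\Phi-P\Phi|\le Rr^\alpha .$$

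For a regular map and small $r$,

$$\tfrac12K_\lambda\preceq K_\Phi+\lambda\preceq2K_\lambda,\qquad\|Fw\|_*\le2|w|\quad(w\in\mathbb R^D). \tag{7}$$

**LEMMA 2.2.** *There is a constant $R$ such that, if $D\ge r^{-d-2}$, the map (2) is $(R,r)$-regular with probability at least $1-Cr^d$.*

All deferred proofs are in the supplementary material at the end of the paper.

## 3. SCME.

In this section $\Phi$ is a fixed $(R,r)$-regular map, $\sigma\ge\sigma_0$, and probabilities refer to the sample alone.

### 3.1. *Parameter Setup.*

The estimator uses an integer $q$ and numbers $A,\tau\ge1$. They are sufficiently large constants, chosen in this order. We assume

$$n\ge A\sigma^4Dr^{-4s},\qquad n\ge\sigma^6r^{-4s-d-2},\qquad D\ge r^{-d-2}. \tag{8}$$

Split the sample into two parts of size $m=\lfloor n/2\rfloor$.

1. *Determine the subspace.* From the first part, form $\hat\Sigma=m^{-1}\sum_iY_iY_i^T-\sigma^2I$. Let $v_1,v_2,\dots$ be its orthonormal eigenvectors in decreasing order of eigenvalue. Let $V$ be the span of those whose eigenvalues exceed $\lambda$.

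2. *Estimate three moments.* For the second part, put $y_i=\Pi_VY_i$. On $V$, form
$$\hat b=\frac1m\sum_iy_i,\qquad\hat B_0=\frac1m\sum_iy_iy_i^T-\sigma^2I,$$
$$\hat B_j=\frac1m\sum_i(v_j^Ty_i)y_iy_i^T-\sigma^2\big\{(v_j^T\hat b)I+v_j\hat b^T+\hat bv_j^T\big\},\qquad j=1:q.$$

3. *Search for weights.* For each $\zeta\in r^{\alpha+1}\mathbb Z^q\cap[-\tau,\tau]^q$, minimize
$$J_\zeta(a)=r^{-2\alpha-2}\sum_{j=1}^q|(\hat B_j-\zeta_j\hat B_0)a|^2+r^d\,a^T\hat B_0a$$
over $a\in V$ with $\hat b^Ta=1$. If the minimum is at most $\tau$, add $\hat B_0a$ to $\hat{\mathcal G}$.

Return $\{0\}$ if $\dim V<q$, if $\hat B_0$ is not positive definite, if $\hat b=0$, or if no point is added.

REMARK. An output point equals $m^{-1}\sum_iw_iy_i-\sigma^2a$, where the weights $w_i=a^Ty_i$ average to one. Steps 1 and 2 take $O(nD^2)$ operations and one eigendecomposition. Step 3 solves $O(r^{-q(\alpha+1)})$ linear systems of size $\dim V$. By (8), the total cost is polynomial in $n$, with a degree depending on the model.

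### 3.2. *Transformation of $K_\Phi$.*

Fix a smooth function $\chi:[0,\infty)\to[0,1]$ that vanishes on $[0,4]$ and equals one on $[5,\infty)$. Put $S=\chi(K_\Phi/\lambda)$. Let $\mathcal E$ be the span of the eigenvectors of $\Sigma$ with eigenvalues at least $4\lambda$.

**LEMMA 3.1.** *Let $f\in L^2(\pi)$ and $\phi\in H^{s+1}$. Then $Sf=Fa$ for some $a\in\mathcal E$ with $|a|\le C\|f\|_*$. Moreover,*

$$\|f-Sf\|\le Cr^s\|f\|_*,\qquad\|[S,\phi]f\|\le Cr^{s+1}\|\phi\|_{H^{s+1}}\|f\|_*.$$

REMARK. The extra factor $r$ in the last bound says that $S$ acts locally at scale $r$, although $p$ may be discontinuous.

### 3.3. *Eigenspace Analysis for $\hat\Sigma$.*

**LEMMA 3.2.** *With probability at least $1-Cr^d$, we have $\|\hat\Sigma-\Sigma\|\le\lambda/2$ and $\dim V\le Cr^{-d}$, and for every $a\in\mathcal E$ there is $a'\in V$ with*

$$|a'|\le C|a|,\qquad\|F(a'-a)\|\le Cr^{s+1}|a|.$$

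REMARK. The operator norm bound alone gives $r^s$ in place of $r^{s+1}$. The gain arises because most of the error in the sample eigenvectors is nearly orthogonal to the whole manifold.

We work on this event from now on. By the definition of $V$,

$$\|Fw\|^2\ge\tfrac\lambda2|w|^2\quad(w\in V),\qquad\|Fw\|^2\le\tfrac{3\lambda}2|w|^2\quad(w\perp V). \tag{9}$$

By Lemmas 3.1 and 3.2, for every $f\in L^2(\pi)$ there is $w\in V$ with

$$|w|\le C\|f\|_*,\qquad\|Sf-Fw\|\le Cr^{s+1}\|f\|_*,\qquad\|f-Fw\|\le Cr^s\|f\|_*. \tag{10}$$

The leading $q$ eigenvectors supply coordinates on $\mathcal T$. Put $u_j=Fv_j$, $\phi_j=Pu_j$ and $\phi=(\phi_1,\dots,\phi_q)$.

**LEMMA 3.3.** *We have $\|\phi_j\|_{H^{s+1}}\le C$ and $\|u_j-\phi_j\|\le Cr^{s+1}$. For all $t,t'\in\mathcal T$, we have $|\phi(t)-\phi(t')|\ge c\,\mathrm{dist}(t,t')$.*

### 3.4. *Estimator Analysis.*

The next lemma is a version of Hadamard's division lemma. It allows equations of first order in the coordinates $\phi_j$ to yield accuracy of order $\alpha$.

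**LEMMA 3.4.** *Let $\zeta\in[-\tau,\tau]^q$, and let $t$ minimize $|\phi(t)-\zeta|$. Every $h\in H^{s+1}$ with $h(t)=0$ can be written as*

$$h=\sum_{j=1}^q(\phi_j-\zeta_j)G_j,\qquad\|G_j\|_{H^s}\le C\|h\|_{H^{s+1}}.$$

The population moments on $V$ are $b=\Pi_VF^*1$, $B_0a=\Pi_V\Sigma a$ and $B_ja=\Pi_VF^*(u_jFa)$.

**LEMMA 3.5.** *Given the first part of the sample, with probability at least $1-Cr^d$,*

$$|\hat b-b|+\max_{0\le j\le q}\|\hat B_j-B_j\|\le Cr\lambda.$$

**THEOREM 3.6.** *Let $\Phi$ be $(R,r)$-regular with $r$ sufficiently small, let $\sigma\ge\sigma_0$, and assume (8). With probability at least $1-Cr^d$,*

$$\mathrm{Haus}(\hat{\mathcal G},\mathcal M)\le Cr^\alpha.$$

Theorem 1.1(a) follows from this theorem and Lemma 2.2 with $r=(A\sigma^4D/n)^{1/(4s)}$. Indeed, the first condition in (8) is then an equality. The other two follow from $r\ge\varepsilon^{1/\alpha}$ and the assumed bound on $D$.

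REMARK. Without that bound on $D$, we may take the smallest $r$ allowed by (8). If it is small, the error for the model (2) is, with probability at least $1-Cr^d$, at most a constant times

$$\Big(\frac{\sigma^4D}n\Big)^{\frac\alpha{4\alpha+2d}}+\Big(\frac{\sigma^6}n\Big)^{\frac\alpha{4\alpha+3d+2}}+D^{-\frac\alpha{d+2}}.$$

We do not claim that the last two terms are optimal.

## 4. Lower Bound of the Margin.

We return to the random map (2).

**THEOREM 4.1.** *Let $\sigma\ge\sigma_0$, let $r=(\sigma^4D/n)^{1/(4s)}$ be sufficiently small, and let $D\ge C\log(1/r)$. Every possibly randomized estimator $\hat x$, even one that knows $\mathcal T,p,\alpha,\rho,\Phi_0$ and $\sigma$, satisfies*

$$\mathbb P\{\mathrm{dist}(\hat x,\mathcal M)\le c\,r^\alpha\}\le e^{-D/2}.$$

This is Theorem 1.1(b).

REMARK. The proof explains the exponent. Near each latent point, $\Phi$ contains a bump of width $r$ and height $r^\alpha$ in an independent random direction. One observation carries information of order at most $r^{4\alpha+2d}/\sigma^4$ about that direction. Locating a direction in $\mathbb R^D$ requires information of order $D$.

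## 5. Discussion.

For Matérn random manifolds with fixed noise and $CD\le n\le D^3$, finding one point near $\mathcal M$ is as hard, up to constants, as recovering all of $\mathcal M$. Both tasks have a polynomial rate, and three moments attain it.

Our results do not determine the optimal error outside the range of Theorem 1.1(a), or as $\sigma\to0$. The estimator does not adapt to unknown $\alpha$, and its tuning constants are not explicit. Its output is a finite set rather than a smooth manifold, and we have not examined its numerical performance.

## SUPPLEMENTARY MATERIAL

### S.1. *Tools.*

We use standard Sobolev inequalities, the Gaussian Poincaré and concentration inequalities, and standard net and random matrix bounds (see Vershynin, 2018). We also use the following results.

**(T1)** For each $j\ge0$, uniformly in $t$ and $L\ge1$, we have $\sum_{\omega_i\le L}|\nabla^j\varphi_i(t)|^2\le C_jL^{d+2j}$ (Hörmander, 1968).

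It follows that $\mathrm{rank}\,P$ and $\mathrm{tr}(KK_\lambda^{-1})$ are at most $Cr^{-d}$. If $\gamma>0$ and $\|f\|_{H^{\gamma+d/2}}\le1$, then Cauchy–Schwarz and dyadic summation give

$$\|f-Pf\|_{C^j}\le Cr^{\gamma-j}\quad(j<\gamma),\qquad\|Pf\|_{C^j}\le Cr^{\gamma-j}\quad(j>\gamma). \tag{11}$$

Let $U$ be a ball of radius $r$, with normal coordinates. Taking a Taylor polynomial of $Pf$, we find a polynomial $Q$ with

$$\deg Q\le\lceil\gamma\rceil,\qquad\sup_U|f-Q|\le Cr^\gamma. \tag{12}$$

**(T2)** If $\mathsf A$ is a pseudodifferential operator of order $\gamma>d/2+1$, then

$$\|[\mathsf A,\phi]f\|\le C\|\phi\|_{H^\gamma}\|f\|_{H^{\gamma-1}}$$

(Kato and Ponce, 1988; Taylor, 1991, Section 3.6). For a smooth vector field $\partial$, we have $\partial[\Lambda^s,\phi]f=[\partial\Lambda^s,\phi]f-(\partial\phi)\Lambda^sf$. Hence, when $\|\phi\|_{H^{s+1}}\le1$,

$$\|[\Lambda^s,\phi]f\|\le C\|f\|_{H^{s-1}},\qquad\|[\Lambda^s,\phi]f\|_{H^1}\le C\|f\|_{H^s}. \tag{13}$$

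**(T3)** Let $z_1,\dots,z_D$ be independent centered Gaussian vectors in a Hilbert space, with covariance $\Gamma$. Suppose $\|\Gamma\|\le1$ and $\mathrm{tr}\,\Gamma\le x$, where $1\le x\le D$. Then $\|D^{-1}\sum_jz_j\otimes z_j-\Gamma\|\le C\sqrt{x/D}$ with probability at least $1-e^{-x}$ (Koltchinskii and Lounici, 2017).

**(T4)** Let $z_1,\dots,z_D$ be independent copies of a continuous centered Gaussian field $z$ on a compact set. Chevet's inequality (Vershynin, 2018, Section 8.7) and Gaussian concentration give, with probability at least $1-e^{-D}$,

$$\sup_t\Big\{\frac1D\sum_jz_j(t)^2\Big\}^{1/2}\le C\Big\{\sup_t\big(\mathrm E\,z(t)^2\big)^{1/2}+D^{-1/2}\,\mathrm E\sup|z|\Big\}.$$

Apply this to $g$ and its derivatives in unit directions. With the same probability, the map (2) is bounded by a constant $R_0$ and is $R_0$-Lipschitz.

**(T5)** If $W_1,\dots,W_m$ are independent and centered, with $\mathrm E\exp(|W_i|^{2/3})\le2$, then $|\sum_iW_i|\le C(\sqrt{mx}+x^{3/2})$ with probability at least $1-2e^{-x}$ (Kuchibhotla and Chakrabortty, 2022, Theorem 3.1).

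Finally, the standard deviation of a linear functional of $g$ equals the norm of that functional on $H^s$.

### S.2. *Proof of Lemma 2.2.*

We have

$$K_\Phi-K=\rho^2\Big(\frac1D\sum_jg_j\otimes g_j-\mathrm E\,g\otimes g\Big)+\frac\rho{\sqrt D}\sum_{i\le D_0}(\Phi_{0,i}\otimes g_i+g_i\otimes\Phi_{0,i}).$$

Multiply on both sides by $K_\lambda^{-1/2}$. The covariance of $\rho K_\lambda^{-1/2}g$ is dominated by $KK_\lambda^{-1}$. So by (T3), the first term has norm at most $C\sqrt{r^{-d}/D}\le Cr$.

Next, $\|\Phi_{0,i}\|_*\le C$, and Gaussian concentration gives $\|g_i\|_*\le Cr^{-d/2}$ for $i\le D_0$. The second term therefore obeys the same bound. These events fail with probability at most $C\exp(-r^{-d})$.

The bound on $\sup|\Phi|$ is in (T4). For the last condition, let $z=g-Pg$. By (11), the standard deviations of $z$ and $\nabla z$ are at most $Cr^\alpha$ and $Cr^{\alpha-1}$. The embedding $W^{1,2d}\subset L^\infty$ gives $\mathrm E\sup|z|\le Cr^{\alpha-1}$. Since $D^{-1/2}\le r$, (T4) bounds the random part of $\Phi-P\Phi$ by $Cr^\alpha$. The same bound for $\Phi_0-P\Phi_0$ follows from (11). ∎

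### S.3. *Proof of Lemma 3.1.*

Take $a=F^*K_\Phi^{-1}Sf$, where the inverse acts on the range of $S$. Then $a\in\mathcal E$ and $Fa=Sf$. By (7),

$$|a|^2\le C\langle f,(K_\Phi+\lambda)^{-1}f\rangle\le C\|f\|_*^2.$$

Put $N=\lambda K_\lambda^{-1}$ and $N_\Phi=\lambda(K_\Phi+\lambda)^{-1}$. The function $\eta(y)=\{1-\chi(1/y-1)\}/y$ on $(0,1]$ vanishes near zero, so it extends to an element of $C_c^\infty(\mathbb R)$. By its definition and (7),

$$1-S=\eta(N_\Phi)N_\Phi,\qquad\|N_\Phi f\|\le Cr^s\|f\|_*. \tag{14}$$

This proves the bound on $f-Sf$.

For the commutator, assume $\|\phi\|_{H^{s+1}}\le1$. We first treat $N$. Given $h\in L^2(\pi)$, put $f'=(1-N)f$ and $h'=(1-N)h$. Then $f=f'+\lambda K^{-1}f'$, and likewise for $h$. Therefore

$$\langle[N,\phi]f,h\rangle=\langle\phi f',h\rangle-\langle f,\phi h'\rangle=\lambda\{(\phi f',h')_{\mathcal H}-(f',\phi h')_{\mathcal H}\}.$$

Writing $(\cdot,\cdot)$ for the inner product with respect to volume,

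$$(\phi f',h')_{H^s}-(f',\phi h')_{H^s}=([\Lambda^s,\phi]f',\Lambda^sh')-(\Lambda^sf',[\Lambda^s,\phi]h').$$

Bound the first term by $H^1$–$H^{-1}$ duality and the second by Cauchy–Schwarz. Then (13) and (4) give

$$|\langle[N,\phi]f,h\rangle|\le C\lambda\|f'\|_{H^s}\|h'\|_{H^{s-1}}.$$

Now $\|f'\|_{\mathcal H}=\|K^{1/2}K_\lambda^{-1}f\|\le\|f\|_*$. Also $\|h'\|_{\mathcal H}\le r^{-s}\|h\|$ and $\|h'\|\le\|h\|$, so interpolation gives $\|h'\|_{H^{s-1}}\le Cr^{1-s}\|h\|$. We conclude that $\|[N,\phi]f\|\le Cr^{s+1}\|f\|_*$.

Next,

$$N_\Phi-N=\lambda(K_\Phi+\lambda)^{-1}(K-K_\Phi)K_\lambda^{-1}.$$

Regularity and (7) give $\|(N_\Phi-N)f\|\le Cr^{s+1}\|f\|_*$. Multiplication by $\phi$ is bounded for both $\|\cdot\|$ and $\|\cdot\|_*$, so

$$\|[N_\Phi,\phi]f\|\le Cr^{s+1}\|f\|_*\le Cr\|f\|. \tag{15}$$

Since $\|[e^{i\theta N_\Phi},\phi]\|\le|\theta|\,\|[N_\Phi,\phi]\|$, Fourier inversion gives $\|[\eta(N_\Phi),\phi]\|\le Cr$. Finally,

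$$-[S,\phi]f=\eta(N_\Phi)[N_\Phi,\phi]f+[\eta(N_\Phi),\phi]N_\Phi f,$$

and (14) and (15) complete the proof. ∎

### S.4. *Proof of Lemma 3.2.*

*Step 1: norms and dimensions.* Put $W=\min(\Sigma/\lambda,1)^{1/2}$. Approximating $F$ by the low-rank operator $PF$, the Eckart–Young theorem gives

$$\mathrm{tr}\,W^2\le\mathrm{rank}\,P+\lambda^{-1}\int|\Phi-P\Phi|^2d\pi\le Cr^{-d}. \tag{16}$$

Write the first part of the sample as the $m\times D$ matrix $\mathsf Y=\mathsf X+\sigma\mathsf Z$, and let $\Sigma_m=\mathsf X^T\mathsf X/m$. The mean squared Frobenius norm of $\Sigma_m-\Sigma$ is at most $R^4/m$. By (8), $\|\Sigma_m-\Sigma\|\le r\lambda$ except with probability $Cr^d$. Condition on such an $\mathsf X$.

We have

$$\hat\Sigma-\Sigma_m=\frac\sigma m(\mathsf X^T\mathsf Z+\mathsf Z^T\mathsf X)+\sigma^2\Big(\frac{\mathsf Z^T\mathsf Z}m-I\Big).$$

Since $m\ge D$, with probability at least $1-Ce^{-D}$ this matrix has norm at most $C\sigma^2\sqrt{D/n}$, where $C$ does not depend on $A$. For large $A$ this is at most $\lambda/4$. Then $\|\hat\Sigma-\Sigma\|\le\lambda/2$, and (16) gives $\dim V\le Cr^{-d}$.

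Let $\mathcal E_m$ be spanned by the eigenvectors of $\Sigma_m$ with eigenvalues at least $3\lambda$. By (16), $\dim\mathcal E_m\le Cr^{-d}$ as well.

*Step 2: symmetry.* Let $\theta$ equal zero below $\lambda$, equal one above $2\lambda$, and be linear in between. Put $\Theta=\theta(\hat\Sigma)$ and $\bar\Theta=\mathrm E(\Theta\mid\mathsf X)$. The range of $\Theta$ lies in $V$.

Let $v$ be a unit eigenvector of $\Sigma_m$, and put $O=I-2vv^T$. The matrices $\mathsf XO$ and $\mathsf X$ have the same Gram matrix $m\Sigma_m$, so $\mathsf XO=O'\mathsf X$ for an orthogonal $O'$. By orthogonal invariance of $\mathsf Z$, the matrices $O\hat\Sigma O$ and $\hat\Sigma$ have the same conditional law. Hence $\bar\Theta$ commutes with $O$, so $v$ is an eigenvector of $\bar\Theta$.

Suppose that the $\Sigma_m$-eigenvalue of $v$ is at least $3\lambda$. When $\|\hat\Sigma-\Sigma_m\|\le\lambda/4$, the component of $v$ along eigenvalues of $\hat\Sigma$ below $2\lambda$ has length at most $1/4$. Then $v^T\Theta v\ge15/16$. Since $\Theta\succeq0$ always, we get $v^T\bar\Theta v\ge1/2$. Thus $\bar\Theta$ preserves $\mathcal E_m$, and its inverse there has norm at most 2.

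*Step 3: concentration.* The even function $\vartheta(x)=\theta(x^2-\sigma^2)$ is $C\sigma/\lambda$-Lipschitz. The matrix $\Theta$ is a diagonal block of

$$\vartheta\left(m^{-1/2}\begin{pmatrix}0&\mathsf Y\\\mathsf Y^T&0\end{pmatrix}\right).$$

A Lipschitz function of a symmetric matrix is Lipschitz in Frobenius norm, with the same constant. So $\mathsf Z\mapsto\Theta$ has Lipschitz constant

$$L\le\frac{C\sigma^2}{\lambda\sqrt n}\le\frac C{\sqrt D}.$$

Fix a unit vector $a_0$. The Gaussian Poincaré inequality, applied to each coordinate, gives

$$\mathrm E\big\{|W(\Theta-\bar\Theta)a_0|^2\mid\mathsf X\big\}\le L^2\,\mathrm{tr}\,W^2.$$

The function $|W(\Theta-\bar\Theta)a_0|$ is itself $L$-Lipschitz. Apply Gaussian concentration over a $1/2$-net of the unit sphere of $\mathcal E_m$, of size at most $5^{\dim\mathcal E_m}$. With probability at least $1-\exp(-r^{-d})$,

$$|W(\Theta-\bar\Theta)a_0|\le CLr^{-d/2}|a_0|\le Cr|a_0|\qquad\text{for all }a_0\in\mathcal E_m. \tag{17}$$

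*Step 4: construction of $a'$.* Let $a\in\mathcal E$. The Davis–Kahan theorem, with gap $\lambda$, gives $|\Pi_{\mathcal E_m}^\perp a|\le r|a|$. Put

$$a_0=\bar\Theta^{-1}\Pi_{\mathcal E_m}a,\qquad e=\Theta a_0-a.$$

By (17), $|We|\le Cr|a|$.

Split $e=e_1+e_2$ along the eigenvalues of $\Sigma$ that are above $\lambda$ and at most $\lambda$, respectively. Then $|e_1|\le|We|$ and $\|Fe_2\|\le r^s|We|$. The vector $a'=\Theta a_0-\Pi_Ve_1$ lies in $V$, has length at most $C|a|$, and satisfies

$$a'-a=\Pi_V^\perp e_1+e_2.$$

Inequality (9) uses only Step 1, and it gives $\|F(a'-a)\|\le Cr^{s+1}|a|$. ∎

### S.5. *Proof of Lemma 3.3.*

Let $\kappa_1\ge\kappa_2\ge\dots>0$ and $e_1,e_2,\dots$ be the eigenvalues and orthonormal eigenfunctions of $K$. The $e_i$ span a dense subspace of $H^s\subset C^1$, and embeddings form an open set in $C^1$. So there is $q_0$ such that $(e_1,\dots,e_{q_0})$ embeds $\mathcal T$ and $\kappa_{q_0}>\kappa_{q_0+1}$. We take any fixed $q\ge q_0$.

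Since $\|K_\Phi-K\|\le Cr$, the eigenvalues of $\hat\Sigma$ satisfy $\hat\kappa_j=\kappa_j+O(r)$ for $j\le q+1$. In particular, $v_1,\dots,v_q\in V$. Moreover,

$$\hat\kappa_ju_j=Ku_j+\big\{(K_\Phi-K)u_j+F(\hat\Sigma-\Sigma)v_j\big\}.$$

The term $Ku_j$ is bounded in $H^{2s}\subset H^{s+1}$. By regularity and (7), the term in braces has $*$-norm at most $Cr$. The first two assertions now follow from (6).

For $i\le q_0$, put $a=F^*e_i/\kappa_i$. Then $\|Fa-e_i\|\le Cr$ and $|\hat\Sigma a-\kappa_ia|\le Cr$. Since $\kappa_i-\hat\kappa_{q+1}\ge c$, the vector $a$ is within $Cr$ of the span of $v_1,\dots,v_q$. Consequently,

$$e_i-\sum_{j\le q}(a^Tv_j)\phi_j$$

is $O(r)$ in $L^2$ and bounded in $H^{s+1}$. By interpolation, it tends to zero in $H^s$, and hence in $C^1$, as $r\to0$. Thus a bounded linear image of $\phi$ is $C^1$-close to a fixed embedding. This proves the last assertion. ∎

### S.6. *Proof of Lemma 3.4.*

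Use normal coordinates $y$ centered at $t$, on a ball of small fixed radius. For $0<\theta\le1$, the dilation $f\mapsto f(\theta\,\cdot)$ maps $H^s(\mathbb R^d)$ into $H^s$ of this ball with uniformly bounded norm. Indeed, it preserves the supremum norm and multiplies the homogeneous $H^s$ seminorm by $\theta^{s-d/2}\le1$. Hence

$$h(y)=H(y)^Ty,\qquad H(y)=\int_0^1\nabla h(\theta y)\,d\theta,$$

with $\|H\|_{H^s}\le C\|h\|_{H^{s+1}}$ on the ball.

Let the columns of the $q\times d$ matrix $E$ be an orthonormal basis of the range of $d\phi(t)$. Minimality of $t$ gives $E^T(\phi(t)-\zeta)=0$. The same integral formula yields

$$E^T(\phi(y)-\zeta)=L(y)y,$$

where the $d\times d$ matrix $L$ is bounded in $H^s$.

By Lemma 3.3, the smallest singular value of $L(0)$ is at least $c$. Since $H^s\subset C^1$, it stays above $c/2$ on a ball of fixed radius. There $L^{-1}$ is bounded in $H^s$, and

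$$h=H^TL^{-1}E^T(\phi-\zeta).$$

Outside the concentric ball with a quarter of this radius, minimality of $t$ gives $|\phi-\zeta|\ge|\phi-\phi(t)|/2\ge c$. There we use

$$h=\frac{h\,(\phi-\zeta)^T}{|\phi-\zeta|^2}\,(\phi-\zeta).$$

A smooth partition of unity joins the two representations. ∎

### S.7. *Proof of Lemma 3.5.*

Given the first part of the sample, $\hat b$ and the $\hat B_j$ are averages of independent terms. Expanding the Gaussian moments shows that they are unbiased.

For a unit $w\in V$, the variable $w^Ty_i$ has sub-Gaussian norm at most $C\sigma$. So the centered summands of $w^T\hat b$ and $w^T\hat B_jw$, divided by $C\sigma^3$, satisfy the hypothesis of (T5).

Apply (T5) with $x=Cr^{-d}$ on a $1/4$-net of the unit sphere of $V$. Since $x^2\le Cn$, with probability at least $1-C\exp(-r^{-d})$ all errors are at most $C\sigma^3\sqrt{r^{-d}/n}$. By (8), this is at most $Cr\lambda$. ∎

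### S.8. *Proof of Theorem 3.6.*

Work on the events of Lemmas 3.2 and 3.5. By (9), $\frac12B_0\preceq\hat B_0\preceq2B_0$. Write $\psi_j=\phi_j-\zeta_j$.

Suppose that $a\in V$ and that $f=Fa$ satisfies $\|f\|\le Cr^{-d/2}$. Then $|a|\le Cr^{-s-d/2}$, so $r\lambda|a|\le Cr^{\alpha+1}$. Also $\|f\|\,\|u_j-\phi_j\|\le Cr^{\alpha+1}$ and $\sup|Fw|\le R|w|$. Therefore, uniformly over unit $w\in V$,

$$w^T(\hat B_j-\zeta_j\hat B_0)a=\langle f,\psi_jFw\rangle+O(r^{\alpha+1}),\qquad\hat b^Ta=\langle f,1\rangle+O(r^{\alpha+1}). \tag{18}$$

By (9), $|\Pi_V^\perp F^*f|\le Cr^s\|f\|$. Hence also

$$|\hat B_0a-F^*f|\le Cr^\alpha. \tag{19}$$

*Step 1: every output point is close to $\mathcal M$.* Suppose $J_\zeta(a)\le\tau$ and $\hat b^Ta=1$. Then $\|f\|\le Cr^{-d/2}$, and (18) gives

$$|\langle f,\psi_jFw\rangle|\le Cr^{\alpha+1}|w|\qquad(w\in V). \tag{20}$$

Let $t_\zeta$ minimize $|\phi-\zeta|$. Fix a unit vector $w\in\mathbb R^D$ and put $h=PFw-(PFw)(t_\zeta)$. By (6) and (7), $\|h\|_*\le C$ and $\|h\|_{H^{s+1}}\le C/r$. Lemma 3.4 gives $h=\sum_j\psi_jG_j$ with $\|G_j\|_*\le C/r$. Thus

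$$h=(1-S)h+\sum_j[S,\psi_j]G_j+\sum_j\psi_jSG_j.$$

By Lemma 3.1, the first two terms have norm at most $Cr^s$. By (10), $\|SG_j-Fw_j\|\le Cr^s$ for some $w_j\in V$ with $|w_j|\le C/r$. Applying (20) to each $w_j$, we obtain

$$|\langle f,h\rangle|\le Cr^s\|f\|+Cr^{\alpha+1}r^{-1}\le Cr^\alpha.$$

Now

$$\begin{aligned}w^T\{F^*f-\Phi(t_\zeta)\}={}&\langle f,h\rangle+\langle f,Fw-PFw\rangle\\&+(\langle f,1\rangle-1)(PFw)(t_\zeta)+(PFw-Fw)(t_\zeta).\end{aligned}$$

The last three terms are $O(r^\alpha)$, by (6), (18) and regularity respectively. Taking the supremum over $w$ and using (19),

$$|\hat B_0a-\Phi(t_\zeta)|\le Cr^\alpha. \tag{21}$$

*Step 2: a local averaging functional.* Fix $t\in\mathcal T$. Since $\sup|\phi_j|\le2R$, for large $\tau$ there is a grid point $\zeta$ with $|\psi_j(t)|\le r^{\alpha+1}$ for all $j$. This $\zeta$ is bounded independently of $\tau$, so the constants in Steps 2 and 3 do not depend on $\tau$.

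Fix a smooth kernel $k$ supported in the unit ball of $\mathbb R^d$, such that $\int kQ=Q(0)$ for all polynomials of degree at most $2\lceil\alpha\rceil+1$. In normal coordinates at $t$, define

$$\ell(h)=r^{-d}\int k(y/r)h(y)\,dy.$$

Then $\ell(h)=\langle f_0,h\rangle$ for some $f_0$ with $\|f_0\|\le Cr^{-d/2}$. We claim that

$$|\ell(\psi_jh)|\le Cr^{\alpha+1}\|h\|_*. \tag{22}$$

On the support of $f_0$ we have $|\psi_j|\le Cr$. Hence $|\ell(\psi_jh)|\le Cr^{\alpha+1}r^{-s}\|h\|$ for every $h\in L^2$.

By (5), it remains to treat $\|h\|_{H^s}\le1$. By (12), on this support $\psi_j=Q_1+O(r^{\alpha+1})$ and $h=Q_2+O(r^\alpha)$ for polynomials $Q_1,Q_2$. Therefore

$$\psi_jh-Q_1Q_2=\psi_j(h-Q_2)+(\psi_j-Q_1)Q_2=O(r^{\alpha+1}).$$

Also $\ell(Q_1Q_2)=Q_1(0)Q_2(0)=O(r^{\alpha+1})$. This proves (22).

*Step 3: this grid point is accepted.* Let $f=Fa$, with $a\in V$, be the orthogonal projection of $Sf_0$ onto $FV$. Then $\|f\|\le Cr^{-d/2}$.

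By the second bound in (10), the residual $e=Sf_0-f$ satisfies

$$\|e\|\le Cr^{s+1}\|f_0\|_*\le Cr^{1-d/2}.$$

Since $e\perp FV$, the third bound in (10) gives $|\langle e,h\rangle|\le Cr^{\alpha+1}\|h\|_*$. In other words,

$$\langle f,h\rangle=\ell(Sh)+O(r^{\alpha+1}\|h\|_*). \tag{23}$$

Lemma 3.1 and (5) imply $\|Sh\|_*\le C\|h\|_*$. By (22) and the commutator bound,

$$|\ell(S(\psi_jh))|\le|\ell(\psi_jSh)|+\|f_0\|\,\|[S,\psi_j]h\|\le Cr^{\alpha+1}\|h\|_*.$$

Together with (23) and (7), this shows that $|\langle f,\psi_jFw\rangle|\le Cr^{\alpha+1}|w|$.

Since $\ell(1)=1$, (23) and Lemma 3.1 also give $\langle f,1\rangle=1+O(r^\alpha)$. By (18), the vector $a/(\hat b^Ta)$ is feasible and has objective value at most a constant. Choosing $\tau$ above this constant ensures that $\zeta$ is accepted.

*Step 4: the output covers $\mathcal M$.* For this grid point, Lemma 3.3 gives $\mathrm{dist}(t,t_\zeta)\le Cr^{\alpha+1}$. By (6) and (7), $P\Phi$ is $C$-Lipschitz. Regularity then gives $|\Phi(t)-\Phi(t_\zeta)|\le Cr^\alpha$. By (21), the point returned for $\zeta$ is within $Cr^\alpha$ of $\Phi(t)$. ∎

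### S.9. *Proof of Theorem 4.1.*

Fix $t\in\mathcal T$. Let $U$ be the ball of radius $r$ around $t$, with normal coordinates $y$, and put $l=\lceil\alpha\rceil$.

*Step 1: an independent bump.* Fix smooth functions $k_0,k_1$ supported in the open unit ball, with $k_0(0)=1$, $k_1(0)=0$, and $k_1\ge0$ not identically zero. Choose a polynomial $Q_0$ of degree at most $l^2$ such that

$$h(y)=c_1r^\alpha\{k_0(y/r)-k_1(y/r)Q_0(y/r)\}$$

is $\pi$-orthogonal to all polynomials of degree at most $l^2$. The rescaled Gram system for $Q_0$ is uniformly well conditioned, because $p$ is bounded above and below. So the coefficients of $Q_0$ are bounded.

By scaling, $\|h\|_{H^s}\le1$ for a small constant $c_1$. Also $h(t)=c_1r^\alpha$, $\sup|h|\le Cr^\alpha$ and $\|h\|\le Cr^s$.

Since $\|h\|_{H^s}\le1$, the covariance of $g$ dominates $h\otimes h$. We may therefore realize the model as

$$\Phi=\tilde\Phi+\rho D^{-1/2}h\,\xi,$$

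where $\xi\sim N(0,I_D)$ is independent of $\tilde\Phi$.

*Step 2: a good event.* Let $T$ be the orthogonal projection in $L^2(U,dy)$ onto polynomials of degree at most $l$. It is bounded on $L^\infty(U)$, uniformly in $r$. By (12), $g-Tg$ has variance at most $v=Cr^{2\alpha}$ on $U$. Jensen's inequality gives

$$\mathrm E\exp\Big\{\frac1{4v\,\pi(U)}\int_U(g-Tg)^2d\pi\Big\}\le\sqrt2.$$

Use this in a Chernoff bound over the $D$ coordinates, apply (12) to $\Phi_0$, and recall (T4). We obtain an event $\Omega$ of probability at least $1-3e^{-D}$ on which

$$\|\Phi\|_{C^1}\le C,\qquad|\xi|\le3\sqrt D,\qquad\int_U|\Phi-T\Phi|^2d\pi\le C\lambda.$$

On $\Omega$, the first and last bounds also hold for $\tilde\Phi$, with larger constants.

*Step 3: the information in one observation.* Work on $\Omega$. Let $\mathbb Q$ and $\tilde{\mathbb Q}$ be the laws of one observation under $\Phi$ and $\tilde\Phi$. Put

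$$x=\frac{\tilde\Phi-\int\tilde\Phi\,d\pi}\sigma,\qquad\delta=\frac{\Phi-\tilde\Phi}\sigma.$$

Both functions are bounded by a constant.

After centering and scaling, $\tilde{\mathbb Q}$ has density $\int L_x\,d\pi$ with respect to $N(0,I)$, where $L_x(z)=\exp(x^Tz-|x|^2/2)$. Since $\int x\,d\pi=0$, Jensen's inequality bounds this density below by a constant. Under $N(0,I)$ we have $\mathrm E\,L_xL_{x'}=\exp(x^Tx')$. Hence

$$\chi^2(\mathbb Q\,\|\,\tilde{\mathbb Q})\le C\sum_{j\ge1}\frac1{j!}\Big|\int\{(x+\delta)^{\otimes j}-x^{\otimes j}\}\,d\pi\Big|^2. \tag{24}$$

In the $j$th integral, the terms with at least two factors $\delta$ have total norm at most

$$C^j\int|\delta|^2d\pi\le C^j\lambda/\sigma^2.$$

The terms with exactly one factor $\delta$ have total norm at most $Cj\sigma^{-1}|\int h\,x^{\otimes(j-1)}d\pi|$.

To bound the latter, write $x=x(t)+z+e$ on $U$, with $z=Tx-x(t)$ and $e=x-Tx$. Here $z$ is a polynomial of degree at most $l$, and

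$$\sup_U|z|\le Cr/\sigma,\qquad\sup_U|e|\le C,\qquad\int_U|e|^2d\pi\le C\lambda/\sigma^2.$$

Expand $x^{\otimes(j-1)}$. Terms with no factor $e$ and at most $l$ factors $z$ are polynomials of degree at most $l^2$, so they integrate to zero against $h$. The remaining terms give

$$\Big|\int h\,x^{\otimes(j-1)}d\pi\Big|\le C^j\int_U|h|\,(|e|+|z|^{l+1})\,d\pi\le C^j\lambda/\sigma.$$

Substituting in (24),

$$\chi^2(\mathbb Q\,\|\,\tilde{\mathbb Q})\le C\lambda^2/\sigma^4=CD/n.$$

On $\Omega$, the likelihood ratio of the whole sample therefore has second moment at most $e^{CD}$.

*Step 4: conclusion.* Condition on $\tilde\Phi$. If the data were drawn from $\tilde{\mathbb Q}^n$, then $\hat x$ would be independent of $\xi$. A ball of radius $\theta\sqrt D$ has standard Gaussian measure at most $(\sqrt e\,\theta)^D$, by its volume times the maximal density. Since $h(t)=c_1r^\alpha$, the event $|\hat x-\Phi(t)|\le2c\,r^\alpha$ would then have probability at most $(Cc)^D$.

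Changing measure and applying Cauchy–Schwarz gives

$$\mathbb P\{|\hat x-\Phi(t)|\le2c\,r^\alpha\}\le3e^{-D}+e^{CD/2}(Cc)^{D/2}\le4e^{-D},$$

once $c$ is small enough. This bound is uniform in $t$.

Finally, take a $(c\,r^\alpha/R_0)$-net of $\mathcal T$ with at most $Cr^{-\alpha d}$ points. If $\Phi$ is $R_0$-Lipschitz and $\mathrm{dist}(\hat x,\mathcal M)\le c\,r^\alpha$, then the preceding event occurs at some point of the net. Therefore

$$\mathbb P\{\mathrm{dist}(\hat x,\mathcal M)\le c\,r^\alpha\}\le(1+Cr^{-\alpha d})e^{-D}\le e^{-D/2}$$

whenever $D\ge C\log(1/r)$. ∎

## REFERENCES

ANDERSON, J., BELKIN, M., GOYAL, N., RADEMACHER, L. and VOSS, J. (2014). The more, the merrier: the blessing of dimensionality for learning large Gaussian mixtures. In *Conference on Learning Theory*.

BACKUS, G. and GILBERT, F. (1968). The resolving power of gross Earth data. *Geophysical Journal of the Royal Astronomical Society* **16** 169–205.

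CAPITAO-MINICONI, J., GASSIAT, É. and LEHÉRICY, L. (2023). Support and distribution inference from noisy data. arXiv:2304.09452.

FEFFERMAN, C., IVANOV, S., KURYLEV, Y., LASSAS, M. and NARAYANAN, H. (2018). Fitting a putative manifold to noisy data. In *Conference on Learning Theory* 688–720.

FEFFERMAN, C., IVANOV, S., LASSAS, M. and NARAYANAN, H. (2023). Fitting a manifold to data in the presence of large noise. arXiv:2312.10598.

GENOVESE, C. R., PERONE-PACIFICO, M., VERDINELLI, I. and WASSERMAN, L. (2012). Manifold estimation and singular deconvolution under Hausdorff loss. *The Annals of Statistics* **40** 941–963.

GENOVESE, C. R., PERONE-PACIFICO, M., VERDINELLI, I. and WASSERMAN, L. (2014). Nonparametric ridge estimation. *The Annals of Statistics* **42** 1511–1545.

HÖRMANDER, L. (1968). The spectral function of an elliptic operator. *Acta Mathematica* **121** 193–218.

HSU, D. and KAKADE, S. M. (2013). Learning mixtures of spherical Gaussians: moment methods and spectral decompositions. In *Innovations in Theoretical Computer Science*.

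HU, Y. and SCHENNACH, S. M. (2008). Instrumental variable treatment of nonclassical measurement error models. *Econometrica* **76** 195–216.

KATO, T. and PONCE, G. (1988). Commutator estimates and the Euler and Navier–Stokes equations. *Communications on Pure and Applied Mathematics* **41** 891–907.

KOLTCHINSKII, V. and LOUNICI, K. (2016). Asymptotics and concentration bounds for bilinear forms of spectral projectors of sample covariance. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* **52** 1976–2013.

KOLTCHINSKII, V. and LOUNICI, K. (2017). Concentration inequalities and moment bounds for sample covariance operators. *Bernoulli* **23** 110–133.

KUCHIBHOTLA, A. K. and CHAKRABORTTY, A. (2022). Moving beyond sub-Gaussianity in high-dimensional statistics: applications in covariance estimation and linear regression. *Information and Inference* **11** 1389–1456.

LAHIRI, S., GAO, P. and GANGULI, S. (2016). Random projections of random manifolds. arXiv:1607.04331.

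LAWRENCE, N. (2005). Probabilistic non-linear principal component analysis with Gaussian process latent variable models. *Journal of Machine Learning Research* **6** 1783–1816.

LI, R. and YAO, Z. (2026). Curvature-driven manifold fitting under unbounded isotropic noise. arXiv:2601.10133.

LO, P. and KHOO, Y. (2024). Method of moments for estimation of noisy curves. arXiv:2410.23220.

OZERTEM, U. and ERDOGMUS, D. (2011). Locally defined principal curves and surfaces. *Journal of Machine Learning Research* **12** 1249–1286.

QIAO, W. and YAO, Z. (2026). Manifold fitting by log-density ridges under Gaussian noise. arXiv:2612.35270.

STONE, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *The Annals of Statistics* **10** 1040–1053.

TAYLOR, M. E. (1991). *Pseudodifferential Operators and Nonlinear PDE*. Birkhäuser.

VERSHYNIN, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

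YAO, Z. and ZHAI, Z. Manifold fitting by ridge estimation: a subspace-constrained approach. Manuscript.
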